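\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\XX}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EP}{\mathrm{EP}}
\newcommand{\VI}{\mathrm{VI}}
\newcommand{\regret}{\mathrm{Regret}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\EOL}{\textsc{End-of-Line}}

\title{A Short Proof of Equivalence and Hardness\\ in Continuous Online Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Continuous Online Learning (COL), the loss of each round depends continuously on the decision just played. Lee, Cheng, Goldberg, and Boots showed that sublinear dynamic regret in COL is equivalent to solving an equilibrium problem and a variational inequality, and that attaining it efficiently is PPAD-hard. Their argument rests on the PPAD-hardness of Brouwer fixed points, whose known proofs are intricate. We give a short proof of the whole theorem from the definitions. The equivalence follows from one lemma about convex functions. For hardness we reduce directly from \EOL: we draw its graph on the edges of the cube, define the losses by a single formula, and verify the reduction in two cases.
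\end{abstract}

\section{Introduction}

Regret minimization~\cite{zinkevich} is a standard way to study iterative algorithms. In applications such as imitation learning~\cite{ross}, the losses are produced by a fixed environment that reacts to the learner. Lee, Cheng, Goldberg, and Boots~\cite{lee} model this by Continuous Online Learning (COL). Their main theorem identifies sublinear dynamic regret in COL with the solution of an equilibrium problem (EP) or a variational inequality (VI). It also shows that an efficient learner with such regret would solve every problem in PPAD.

The proof appears in the companion report~\cite{cheng}. It encodes a Brouwer problem as a COL problem and then quotes the PPAD-hardness of the former~\cite{papadimitriou,dgp}. Recent hardness results for the closely related problem of performative stability~\cite{anagnostides} also start from fixed-point problems and VIs already known to be hard. Nearly all the work lies in these quoted results. Their proofs route wires through a colored grid~\cite{dgp,chendeng}, or build a displacement field in a tube around each path, following Hirsch, Papadimitriou, and Vavasis~\cite{hpv}. The most direct one we know is Rubinstein's~\cite[Section~4]{rubinstein}. It divides the cube into subcubes, prescribes the field on their facets, and interpolates in max-norm polar coordinates.

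Our goal is a complete proof that needs none of this machinery. The simplification comes from leaving the paths \emph{on the edges of the cube}, where earlier constructions move them into its interior. Clipping coordinates then sends every point near a path onto the path, including at corners. We can therefore define the hard map by sliding along the path, with no subdivision and no separate constructions for turns, endpoints, or the starting point. No hardness theorem or fixed-point theorem is quoted.

Several ingredients are borrowed. The gap function, the choice of the best iterate, and the quadratic encoding of a fixed-point problem are those of~\cite{cheng}, and our treatment of the equivalence is only a modest streamlining of theirs. The embedding of a graph in the hypercube is Rubinstein's~\cite[Section~4.1]{rubinstein}. The idea of moving forward on a path, backward around it, and toward its start elsewhere comes from~\cite{hpv}. What is new, to our knowledge, is the map~\eqref{eq:T} and its short analysis.

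\section{Continuous Online Learning}

We use the setup of~\cite{lee}. Let $\XX\subset\R^d$ be nonempty, convex, and compact, with diameter $D$ in a norm $\|\cdot\|$ whose dual is $\|\cdot\|_*$. A COL problem is given by a bifunction $f$. In round $n$ the learner plays $x_n\in\XX$, is charged according to $l_n=f_{x_n}$, and receives feedback about $l_n$. Gradients of $f_x(y)$ are taken in $y$. The standing assumptions are:
\begin{enumerate}
\item for each $x$, the function $f_x(\cdot)$ is convex, continuous, and differentiable;
\item for each $y$, the map $x\mapsto\nabla f_x(y)$ is continuous;
\item $\|\nabla f_x(x)\|_*\le G$ for all $x$, for some $G<\infty$.
\end{enumerate}
The \emph{gap function} and the \emph{dynamic regret} are
\[
\rho(x)=f_x(x)-\min_{y\in\XX}f_x(y)\ \ge 0,
\qquad
\regret_N^d=\sum_{n=1}^N\rho(x_n).
\]

\section{Equivalence and Hardness}

Let $\Phi(x,y)=f_x(y)-f_x(x)$ and $F(x)=\nabla f_x(x)$. We prove Theorem~1 of~\cite{lee} in the following explicit form.

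\begin{theorem}\label{th:main}
Under the standing assumptions, the following hold.
\begin{enumerate}
\item[(a)] $\EP(\XX,\Phi)$ and $\VI(\XX,F)$ have the same solution set $X^\star$, and solving them is equivalent to achieving sublinear dynamic regret. Namely, if $\dist(x_n,X^\star)\to0$, then $\regret_N^d=o(N)$. Conversely, if $\regret_N^d=o(N)$ and $\hat x_N$ has the least gap among $x_1,\dots,x_N$, then $\rho(\hat x_N)\to0$ and $\dist(\hat x_N,X^\star)\to0$.
\item[(b)] If a polynomial-time learner achieves sublinear dynamic regret in $\poly(d)$ on all such problems, then every problem in PPAD can be solved in polynomial time. It is enough that the learner attains $\regret_N^d\le N/800$ for some $N\le\poly(d)$ whenever
\begin{equation}\label{eq:loss}
\XX=[0,1]^d,\qquad f_x(y)=\tfrac12\|y-T(x)\|_2^2,
\end{equation}
and $T:\XX\to\XX$ is polynomial-time computable and $63$-Lipschitz in $\ell_\infty$.
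\end{enumerate}
\end{theorem}

Recall that $z\in\XX$ solves $\EP(\XX,\Phi)$ if $\Phi(z,y)\ge0$ for all $y\in\XX$, that is, if $z$ minimizes $f_z$. It solves $\VI(\XX,F)$ if $\ip{F(z)}{y-z}\ge0$ for all $y\in\XX$.

In (b), the learner outputs rational decisions in time polynomial in the number of rounds and the size of the instance. It may receive full feedback, and even a description of $T$. As in the proof in~\cite{cheng}, ``sublinear in $\poly(d)$'' means that the average regret falls below any fixed constant within polynomially many rounds. This covers every bound $\poly(d)N^{1-c}$ with fixed $c>0$. The bound may also depend polynomially on $D$, $G$, and the Lipschitz constants of $\nabla f$, since for~\eqref{eq:loss} these are all $O(\sqrt d)$ in the Euclidean norm.\footnote{Some such reading is necessary. If the bound may involve a Lipschitz constant but the rate $o(N)$ is arbitrary, grid search already gives $\poly(d)N/\log N$ on~\eqref{eq:loss}. If it may involve no modulus of continuity, a deterministic learner that sees $f$ only through feedback cannot meet it even on $[0,1]$. Indeed, the responses $\frac12(y-\mathbf 1[x_n<\frac12])^2$ cost at least $\frac18$ per round, and any finitely many of them agree with a continuous bifunction.}

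We prove (a) in Section~\ref{sec:equiv} and (b) in Section~\ref{sec:hard}.

\section{Equivalence by Convexity}\label{sec:equiv}

One cycle of implications identifies the solution sets and gives all the continuity we need. Its first step is Minty's argument~\cite{minty}. Its last step splits the gap at an equilibrium, an idea also behind~\cite[Theorem~2]{lee}.

\begin{lemma}\label{lm:limit}
Let $x_k\to z$ in $\XX$. The following are equivalent: (i) $\rho(x_k)\to0$; (ii) $z$ solves the EP; (iii) $z$ solves the VI.
\end{lemma}

\begin{proof}
(i)$\Rightarrow$(ii). For each $y$, convexity gives $\ip{\nabla f_{x_k}(y)}{x_k-y}\le f_{x_k}(x_k)-f_{x_k}(y)\le\rho(x_k)$. In the limit, $\ip{\nabla f_z(y)}{y-z}\ge0$. So $f_z$ is nondecreasing along every segment leaving $z$, and $z$ minimizes it.

(ii)$\Rightarrow$(iii) is the first-order condition for a minimum.

(iii)$\Rightarrow$(i). For all $x,y\in\XX$, convexity and $\ip{\nabla f_z(z)}{z-y}\le0$ give
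\[
f_x(x)-f_x(y)\le\ip{\nabla f_x(x)}{x-z}+\ip{\nabla f_x(z)}{z-y}
\le G\|x-z\|+D\|\nabla f_x(z)-\nabla f_z(z)\|_*.
\]
The last expression does not involve $y$ and tends to $0$ as $x\to z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(a)]
By Lemma~\ref{lm:limit}, both solution sets equal $X^\star=\{\rho=0\}$, and this set is closed. Along a convergent sequence, each of the conditions $\rho\to0$ and $\dist(\cdot,X^\star)\to0$ therefore says that the limit lies in $X^\star$. By compactness, the two conditions are equivalent along every sequence. Now if $\dist(x_n,X^\star)\to0$, then $\rho(x_n)$ tends to $0$, and so do its averages $\regret_N^d/N$. Conversely, if $\regret_N^d=o(N)$, then $\rho(\hat x_N)\le\regret_N^d/N\to0$, and hence $\dist(\hat x_N,X^\star)\to0$.
\end{proof}

\section{Hardness by Reduction from End-of-Line}\label{sec:hard}

PPAD is by definition the class of search problems that reduce to \EOL~\cite{papadimitriou,dgp}. An instance consists of circuits $S,P:\{0,1\}^m\to\{0,1\}^m$. They define a directed graph with an arc $u\to v$ when $u\ne v$, $S(u)=v$, and $P(v)=u$, so all in-degrees and out-degrees are at most one. A \emph{source} has only an outgoing arc, a \emph{sink} has only an incoming arc, and an \emph{end} is a source or a sink. Given that $0$ is a source, the task is to find another end.

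Fix an instance and let $d=2m+1$. In this section $\|\cdot\|$ and $\dist$ refer to $\ell_\infty$.

\paragraph{The curve.}
Following~\cite{rubinstein}, replace each arc $u\to v$ by the route
\[
(u,u,0)\rightsquigarrow(u,v,0)\to(u,v,1)\rightsquigarrow(v,v,1)\to(v,v,0)
\]
along edges of $[0,1]^d$, where $\rightsquigarrow$ flips the differing bits from left to right. An inner vertex of a route is never of the form $(w,w,0)$. It also determines the arc: its first block is $u$ if its last bit is $0$, and its second block is $v$ otherwise. So the routes join into vertex-disjoint directed paths and cycles of the cube, and the edges they use at a given vertex can be listed in polynomial time. Let $\Gamma\subset[0,1]^d$ be their union. Its ends are the points $(u,u,0)$ with $u$ an end of the instance. In particular, the origin is a source of $\Gamma$.

For $p\in\Gamma$ and $|t|\le1$, let $\varphi_t(p)$ be the point reached by traveling a signed length $t$ along $\Gamma$, halting if the path runs out. A stretch of $\Gamma$ of length one lies in at most two edges, and two consecutive edges point along different axes. The endpoints of the stretch are thus at distance at least $\frac12$. Hence
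\begin{equation}\label{eq:halt}
\begin{aligned}
\|\varphi_1(p)-p\|<\tfrac12&\ \Longrightarrow\ \varphi_1(p)\text{ is a sink},\\
\|\varphi_{-1}(p)-p\|<\tfrac12&\ \Longrightarrow\ \varphi_{-1}(p)\text{ is a source}.
\end{aligned}
\end{equation}

\paragraph{The map.}
Let $\eps=1/20$. Let $R:[0,1]^d\to[0,1]^d$ act on each coordinate by sending $[0,3\eps]$ to $0$, sending $[1-3\eps,1]$ to $1$, and interpolating linearly in between. Then $\|R(x)-x\|\le3\eps$. If $x$ is within $3\eps$ of an edge of the cube, then $R$ restores the $d-1$ coordinates that are constant on that edge, so $R(x)$ lies on it. With $s=s(x)=\dist(x,\Gamma)/\eps$ and $p=R(x)$, we therefore have $p\in\Gamma$ whenever $s\le3$. Define
\begin{equation}\label{eq:T}
T(x)=\begin{cases}
\varphi_1(p), & s\le1,\\
\varphi_{3-2s}(p), & 1\le s\le2,\\
(3-s)\,\varphi_{-1}(p), & 2\le s\le3,\\
0, & s\ge3.
\end{cases}
\end{equation}
As $x$ moves away from $\Gamma$, its image first slides from one step ahead of $p$ to one step behind it, and then shrinks to the origin.

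\begin{lemma}\label{lm:decode}
If $\|T(x)-x\|\le\eps$, then $p=R(x)$ lies on $\Gamma$, and $\varphi_1(p)$ or $\varphi_{-1}(p)$ is an end of $\Gamma$ other than the origin.
\end{lemma}

\begin{proof}
Note that $\|T(x)-p\|\le4\eps$.

Suppose $T(x)\in\Gamma$. Then $s\le1$, so $T(x)=\varphi_1(p)$. Since $4\eps<\frac12$, this point is a sink by~\eqref{eq:halt}, and so it is not the origin.

Suppose $T(x)\notin\Gamma$. Since $0\in\Gamma$, we must have $2<s<3$ and $T(x)=\mu q$, where $0<\mu<1$ and $q=\varphi_{-1}(p)\ne0$. The only edge of $\Gamma$ at the origin is sent entirely to $0$ by $\varphi_{-1}$. So $p$ lies on an edge that misses the origin, and hence $p_i=1$ for some $i$. It follows that $\mu\ge\mu q_i\ge1-4\eps$, and
\[
\|q-p\|\le(1-\mu)+\|\mu q-p\|\le8\eps<\tfrac12 .
\]
By~\eqref{eq:halt}, $q$ is a source, and we have seen that $q\neq0$.
\end{proof}

\begin{lemma}\label{lm:regular}
$T$ is computable in polynomial time and is $63$-Lipschitz.
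\end{lemma}

\begin{proof}
If a point is at distance less than $\frac12$ from an edge of the cube, then rounding its coordinates gives an endpoint of that edge. So the edges of $\Gamma$ within $3\eps$ of $x$ are among the at most two edges at the rounding of $x$. These determine $\min\{s,3\}$, and following $\Gamma$ for one more edge gives $T(x)$.

Let $p,p'\in\Gamma$ with $\|p-p'\|<1$. Rounding their midpoint shows that they lie on equal or consecutive edges, so their distance along $\Gamma$ is at most $2\|p-p'\|$. The map $\varphi_t$ does not increase distance along $\Gamma$. Thus
\[
\|\varphi_t(p)-\varphi_{t'}(p')\|\le|t-t'|+2\|p-p'\|,
\]
and this is trivially true also when $\|p-p'\|=1$. On $\{s\le3\}$ we have $T=\mu\,\varphi_\tau(R)$, where $\mu=\min\{1,3-s\}$ and $\tau$ is $3-2s$ truncated to $[-1,1]$. The maps $\mu$, $\tau$, $R$ have Lipschitz constants at most $20$, $40$, $\frac{10}7$. So on this set $T$ has constant at most $20+40+\frac{20}{7}<63$. Finally, $T$ vanishes off this set, and if $s(x)\le3<s(x')$ then $\|T(x)-T(x')\|\le3-s(x)\le20\|x-x'\|$.
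\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(b)]
Run the learner on~\eqref{eq:loss} with the map~\eqref{eq:T}. Since $\nabla f_x(y)=y-T(x)$, Lemma~\ref{lm:regular} shows that the standing assumptions hold and that each round can be simulated in polynomial time. The gap is
\[
\rho(x)=\tfrac12\|x-T(x)\|_2^2\ge\tfrac12\|x-T(x)\|^2 .
\]
Within $\poly(d)$ rounds the average gap is at most $1/800=\eps^2/2$, so some decision satisfies $\|T(x_n)-x_n\|\le\eps$. Lemma~\ref{lm:decode} turns this decision into a solution of the \EOL{} instance.
\end{proof}

\begin{remark}
If a randomized learner has expected regret at most $N/1600$, the same reduction succeeds with probability at least $\frac12$, by Markov's inequality.
\end{remark}

\section{Conclusion}

We have proved the equivalence and hardness theorem for COL using only convexity, compactness, and the definition of PPAD. Hardness holds already for a constant average regret and for quadratic losses whose minimizers are Lipschitz in the decision. Lemmas~\ref{lm:decode} and~\ref{lm:regular} also give a short proof of the known fact that Brouwer's problem is PPAD-hard in $\ell_\infty$ with constant accuracy and constant Lipschitz constant~\cite[Theorem~3]{rubinstein}. It would be interesting to know whether the stronger hardness result for the normalized Euclidean norm~\cite{rubinstein16} has a similarly short proof.

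\end{document}
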